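# CONTINUOUS CONVEX POTENTIALS AND THE LIMITS OF SIGMA-CYCLIC MONOTONICITY

Claude

*Autonomous unpublished manuscript*

We ask which operators on a Banach space have a convex potential that is continuous on the domain of the operator. The necessary condition of $\sigma$-cyclic monotonicity is shown to be sufficient when this domain is convex, or has a convex closure with nonempty interior. For arbitrary domains the answer is a hierarchy of cycle inequalities indexed by the countable ordinals. Already in $\mathbb R^2$, no countable part of the hierarchy suffices, and no Borel condition on the sequences in the graph can replace it. We also find, in $\mathbb R^2$, a maximal $\sigma$-cyclically monotone operator without a continuous potential, and a $\sigma$-cyclically monotone operator without a maximal $\sigma$-cyclically monotone extension.

## 1. INTRODUCTION AND PREREQUISITES

Rockafellar's theorem [11] starts from an arbitrary cyclically monotone operator $T$ and produces a lower semicontinuous (lsc) convex function $f$ with $T\subseteq\partial f$. In [5], Daniilidis replaced finite cycles by sequences converging to their initial point, and called the resulting property $\sigma$-cyclic monotonicity. He showed that it holds when $f$ is continuous on $\operatorname{dom}(\partial f)$, and conjectured a converse for $T=\partial f$. In that conjecture the function is given in advance. A general operator, however, has many potentials, and the following question seems not to have been considered. *Is there a Rockafellar theorem for $\sigma$-cyclic monotonicity? If not, which cycle inequalities ensure that some potential of $T$ is continuous on $\operatorname{dom}(T)$?*

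We answer the second question in every Banach space (Theorem 5). A continuous potential exists exactly when the cycle inequalities of all countable ranks hold, and exactly when every countable part of $T$ has such a potential. The first question has a positive answer if $\operatorname{dom}(T)$ is convex, or has a convex closure with nonempty interior (Theorem 6). This yields the converse of [5, Proposition 9]: a densely defined $\sigma$-cyclically monotone operator is locally bounded.

In general the first question has a negative answer, and no reformulation of the same kind repairs it. For operators defined on the unit circle, no countable rank is enough (Theorem 10). For countable operators in the plane, the existence of a continuous potential is a complete analytic property, so no Borel condition on sequences characterises it (Theorem 11 and Corollary 12). The same obstruction applies to the class considered in [5], that of functions continuous on their own domain. Finally, the maximality part of Rockafellar's theory also fails in the plane (Propositions 14 and 15).

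The extensions of Rockafellar's theorem in [1] and [3] concern the existence of potentials, or of semicontinuous potentials, for costs with infinite values. The recent one in [6] concerns lsc quasiconvex potentials. Continuous solutions of systems $u(x)-u(y)\le c(x,y)$ on compact spaces appear in the duality theory of Levin and Milyutin [8]. The idea of alternating transitive and topological closures transfinitely comes from Auslander's prolongations [2], which are related to continuous Lyapunov functions on locally compact spaces. We need no compactness, because our potentials are automatically lsc.

Throughout, $X$ is a real Banach space with dual $X^*$. An operator $T:X\to2^{X^*}$ is identified with its graph, assumed nonempty, and we write $D=\operatorname{dom}(T)$. A *chain* from $a\in D$ to $b\in X$ consists of pairs $(x_i,x_i^*)\in T$, $0\le i<n$, with $n\ge1$, $x_0=a$ and an endpoint $x_n=b$. Its *sum* is $\sum_{i<n}x_i^*(x_{i+1}-x_i)$. We denote by $R(a,b)$, or $R^T(a,b)$, the supremum of these sums.

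A *potential* of $T$ is a function $u:D\to\mathbb R$ such that

$$u(y)\ge u(x)+x^*(y-x)\qquad\text{for all }(x,x^*)\in T,\ y\in D.\tag{1}$$

Taking the supremum of the right-hand side for $y\in X$ shows that the potentials are exactly the restrictions to $D$ of the proper lsc convex functions $f$ with $T\subseteq\partial f$. In particular they are lsc. Continuity of a potential always refers to the relative topology of $D$. We call the difference of the two sides of (1) the *deficit* of the step from $x$ to $y$. Thus, for a chain from $a$ to $b\in D$,

$$\text{sum}=u(b)-u(a)-\text{total deficit}.\tag{2}$$

## 2. MAIN RESULTS

We first recall the notions of [11] and [5].

**DEFINITION 1.** $T$ is *cyclically monotone* if $R(a,a)\le0$ for all $a\in D$. An *infinite cycle* at $x_0$ is a sequence $(x_n,x_n^*)_{n\ge0}$ in $T$ with $x_n\to x_0$. The operator is *$\sigma$-cyclically monotone* if every infinite cycle satisfies

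$$\limsup_{n\to\infty}\sum_{i=0}^nx_i^*(x_{i+1}-x_i)\le0.\tag{3}$$

**THEOREM 2** ([11]). *If $T$ is cyclically monotone and $a\in D$, then $R(a,\cdot)$ is a proper lsc convex function, vanishing at $a$, whose subdifferential contains $T$.*

A $\sigma$-cyclically monotone operator is cyclically monotone. By (2), inequality (3) holds at $x_0$ as soon as some potential is continuous at $x_0$; this is the argument of [5, Proposition 4].

For $v:D\to\mathbb R\cup\{+\infty\}$ and $b\in D$, put

$$\overline v(b)=\inf_{r>0}\ \sup\{v(y):y\in D,\ \|y-b\|<r\},\qquad Pv(b)=\sup_{c\in D}\big(v(c)+R(c,b)\big).$$

Then $v\le\overline v\le P\overline v$. The function $Pv$ satisfies (1), so it is either a potential or identically $+\infty$. By (2), if $u$ is a potential and $v\le u$, then $Pv\le u$.

**DEFINITION 3.** For $a\in D$, define functions on $D$ by

$$R_0(a,\cdot)=R(a,\cdot),\qquad R_{\alpha+1}(a,\cdot)=P\,\overline{R_\alpha(a,\cdot)},\qquad R_\lambda(a,\cdot)=\sup_{\alpha<\lambda}R_\alpha(a,\cdot)$$

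for ordinals $\alpha$ and limit ordinals $\lambda$. We call $T$ *$\sigma_\alpha$-cyclically monotone* if $R_\alpha(a,a)\le0$ for every $a\in D$.

In words, a cycle of rank $\alpha+1$ is a sequence of chains of rank $\alpha$ issuing from $a$, whose endpoints converge in $D$, followed by a finite chain from the limit back to $a$. The functions $R_\alpha(a,\cdot)$ satisfy (1) and increase with $\alpha$. Rank $0$ is cyclic monotonicity, and rank $1$ already implies the property of [5].

**LEMMA 4.** *$T$ is $\sigma_1$-cyclically monotone if and only if, for each $c\in D$, some potential is continuous at $c$. In this case $T$ is $\sigma$-cyclically monotone.*

**PROOF:** If $R_1(c,c)\le0$, then $R_0(c,\cdot)$ is a potential which is upper semicontinuous, hence continuous, at $c$. Conversely, if a potential $u$ is continuous at $c$, then for each $a\in D$,

$$\overline{R_0(a,\cdot)}(c)+R(c,a)\le\big(u(c)-u(a)\big)+\big(u(a)-u(c)\big)=0.$$

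Taking the supremum over $c$ gives $R_1(a,a)\le0$. The last assertion was observed above. □

The next result is the analogue of Theorem 2 for continuous potentials. As usual, $\omega_1$ is the first uncountable ordinal.

**THEOREM 5.** *The following are equivalent:*

(i) *$T$ has a continuous potential;*

(ii) *every countable operator contained in $T$ has a continuous potential;*

(iii) *$T$ is $\sigma_\alpha$-cyclically monotone for every $\alpha<\omega_1$.*

*In this case, for each $a\in D$, the function $\sup_{\alpha<\omega_1}R_\alpha(a,\cdot)$ is the least continuous potential vanishing at $a$.*

**PROOF:** Clearly (i) implies (ii). If $u$ is a continuous potential, induction gives $R_\alpha(a,\cdot)\le u-u(a)$ for all $\alpha$. This proves that (i) implies (iii), and also the minimality assertion.

Assume (iii) and put $u=\sup_{\alpha<\omega_1}R_\alpha(a,\cdot)$. This function satisfies (1) and vanishes at $a$, so it is a potential. Let $y_n\to c$ in $D$. Since a countable set of countable ordinals is bounded in $\omega_1$, there is $\alpha<\omega_1$ with $u(y_n)\le R_\alpha(a,y_n)+1/n$ for all $n\ge1$. Hence

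$$\limsup u(y_n)\le R_{\alpha+1}(a,c)\le u(c).$$

As $u$ is also lsc, it is continuous.

It remains to show that (ii) implies (iii). Note that $R^S_\alpha(a,b)$ increases with the operator $S$. We prove by induction on $\alpha<\omega_1$ that, whenever $t<R^T_\alpha(a,b)$, there is a countable $S\subseteq T$ with $a,b\in\operatorname{dom}(S)$ and $t<R^S_\alpha(a,b)$.

This is immediate at $0$ and at limit ordinals. If $t<R^T_{\alpha+1}(a,b)$, there are numbers with $t_1+t_2>t$ and points $y_n\to c$ in $D$ such that $R^T_\alpha(a,y_n)>t_1$ and $R^T(c,b)>t_2$. Take for $S$ the union of countable operators witnessing these inequalities.

Consequently, if (iii) fails for $T$, it fails for a countable $S\subseteq T$, and $S$ has no continuous potential. □

For many domains the higher ranks are superfluous.

**THEOREM 6.** *Let $T$ be $\sigma$-cyclically monotone, and suppose that one of the following holds:*

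(a) *$D$ is convex;*

(b) *the closure $C$ of $D$ is convex and has nonempty interior in its closed affine hull.*

*Then every potential of $T$ is continuous. In finite dimensions it is therefore enough that $D$ have a convex closure.*

**PROOF:** Let $u$ be a potential. In case (b), translating and restricting the functionals, we may assume that $U=\operatorname{int}C$ is nonempty. Extend $u$ to an lsc convex function $f$ with $T\subseteq\partial f$ and $f=+\infty$ outside $C$.

**CLAIM.** *In case (b), $f$ is finite and locally Lipschitz on $U$.*

Suppose that $T$ is unbounded on every ball in $U$. We show that, for any nonempty open sets $V,W\subseteq U$, there is $(x,x^*)\in T$ with $x\in V$ such that the open set

$$\{y\in W:x^*(y-x)>1\}\tag{4}$$

is nonempty. Choose a closed ball in $W$, with centre $w$ and radius $\rho$. Choose $z\in D\cap V$, and $t\in(0,1)$ so small that $v=(1-t)z+tw\in V$. Consider the pairs $(x,x^*)\in T$ with $x\in V$ and $\|x-v\|\le t\rho/2$. Since $f$ is bounded below on bounded sets, they satisfy $x^*(z-x)\le f(z)-f(x)\le M$ for some constant $M\ge0$. Therefore

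$$t\,x^*(w-x)=x^*(v-x)-(1-t)x^*(z-x)\ge-t\rho\|x^*\|/2-M.$$

The supremum of $x^*(\cdot-x)$ on the ball is thus at least $\rho\|x^*\|/2-M/t$. This exceeds $1$ for a suitable pair.

Now fix $(x_0,x_0^*)\in T$ with $x_0\in U$, and open balls $W_n\subseteq U$ centred at $x_0$ with radii tending to $0$. Put $V_1=W_1$. Given $V_n$, choose $(x_n,x_n^*)$ as above for $V=V_n$ and $W=W_{n+1}$, and let $V_{n+1}$ be the set (4). We obtain an infinite cycle with $x_n^*(x_{n+1}-x_n)>1$ for all $n\ge1$, contradicting (3).

Hence $T$ is bounded on some open ball $B\subseteq U$. For fixed $a\in D$, the inequality $f(x)\le f(a)+x^*(x-a)$ bounds $f$ above on $D\cap B$, and then on $B$ by lower semicontinuity. The convex set $\operatorname{dom}(f)$ is dense in $C$ and has interior points, so its interior is $U$. The claim follows.

Put $E=D$ in case (a) and $E=D\cap U$ in case (b), and fix a selection $s$ of $T$. Any $p,q\in E$ can be joined by a chain which lies arbitrarily close to $[p,q]$ and has arbitrarily small total deficit. Indeed, the total deficit of a chain $x_0=p,\dots,x_N=q$ using $s$ is at most

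$$\sum_{i<N}\big(s(x_{i+1})-s(x_i)\big)(x_{i+1}-x_i).$$

In case (a), take $x_i=p+i(q-p)/N$. The bound becomes $(s(q)-s(p))(q-p)/N$. In case (b), take the intermediate points in $E$ within $N^{-2}$ of these. By the claim, $\|s\|$ is bounded by some $L$ near $[p,q]$, so for large $N$ the bound increases by at most $4L/N$.

Suppose that $u$ is discontinuous at $a\in D$. There are then $\eta>0$ and points $p_k\to a$ in $D$, $k\ge1$, with $u(p_k)>u(a)+2\eta$. Since $f$ is lsc and $E$ is dense in $D$, we may take $p_k\in E$.

Choose $p_0\in E$ so that the step from $a$ to $p_0$ has deficit less than $\eta/2$. In case (a), take $p_0=a$. In case (b), use that $f$ tends to $f(a)$ along a segment from a point of $U$ to $a$, that $f$ is continuous on $U$, and that $E$ is dense in $U$.

For each $k\ge0$, join $p_k$ to $p_{k+1}$ within distance $2^{-k}$ of $[p_k,p_{k+1}]$, with total deficit less than $2^{-k-2}\eta$. The concatenation is an infinite cycle at $a$. By (2), its partial sum on reaching $p_k$, $k\ge1$, exceeds $\eta$. This contradicts (3). □

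The claim, applied with $C=X$, gives the converse of [5, Proposition 9].

**COROLLARY 7.** *A densely defined operator is $\sigma$-cyclically monotone if and only if it is contained in the subdifferential of a continuous convex function $f:X\to\mathbb R$. In particular, such an operator is locally bounded at every point of $X$.*

We now turn to domains for which the higher ranks are needed. Let $\mathbb S$ be the unit circle and $\mathbb D$ the closed unit disc of $\mathbb R^2$, and write $e(\theta)=(\cos\theta,\sin\theta)$.

**LEMMA 8.** *Let $f$ be lsc and convex on $\mathbb D$, and bounded on $\mathbb S$. Then $f|_{\mathbb D}$ is continuous at every interior point, and at every $p\in\mathbb S$ at which $f|_{\mathbb S}$ is continuous.*

**PROOF:** The function is finite on $\mathbb D$, hence continuous in the interior. Given $\varepsilon>0$, for large $M$ we have $f\le f(p)+\varepsilon+M(1-\langle p,\cdot\rangle)$ on $\mathbb S$, and therefore on $\mathbb D$. So $f|_{\mathbb D}$ is upper semicontinuous at $p$. □

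**EXAMPLE.** Let $\mathcal I$ be a nonempty family of pairwise disjoint intervals $[s,t)\subseteq[0,2\pi)$, which we repeat with period $2\pi$. For $\theta\in[s,t)\in\mathcal I$ define

$$T_{\mathcal I}(e(\theta))=e'(\theta)+K(\theta)e(\theta),\qquad K(\theta)=\frac{\pi^5}{(t-\theta)^2}.$$

This is the rotation field, corrected by a normal term which blows up at the end of each arc. We have

$$\langle T_{\mathcal I}(e(\theta)),\,e(\theta+h)-e(\theta)\rangle=\sin h-K(\theta)(1-\cos h).\tag{5}$$

Let $T^{\mathbb Q}_{\mathcal I}$ be the restriction of $T_{\mathcal I}$ to the angles in $2\pi\mathbb Q$.

Call $c\in\mathbb R$ a *cut* if it is interior to none of the intervals. Let $w_c:\mathbb S\to[c-2\pi,c)$ be the corresponding branch of the angle, so that $w_c(x)$ is the largest $\theta<c$ with $e(\theta)=x$. It is continuous except at $e(c)$. Its upper envelope on $\mathbb S$ satisfies

$$w_c\le\overline{w_c}\le w_{c'}\qquad\text{whenever }c<c'.\tag{6}$$

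**LEMMA 9.**

(a) *If $c$ is a cut, then $w_c$ satisfies (1) for all $(x,x^*)\in T_{\mathcal I}$ and all $y\in\mathbb S$.*

(b) *If $u$ is a potential of $T_{\mathcal I}$ or of $T^{\mathbb Q}_{\mathcal I}$, then $g(\theta)=u(e(\theta))-\theta$ is constant, where defined, on each interval of $\mathcal I$.*

(c) *If $\mathcal I$ covers $[0,2\pi)$, then $T_{\mathcal I}$ has no continuous potential. If moreover all endpoints lie in $2\pi\mathbb Q$, neither has $T^{\mathbb Q}_{\mathcal I}$.*

(d) *If some atomless probability measure $\mu$ on $[0,2\pi)$ is carried by the cuts, then $T_{\mathcal I}\subseteq\partial f$ for an lsc convex function $f$ which is continuous on $\operatorname{dom}(f)=\mathbb D$.*

**PROOF:** (a) Let $\theta$ and $\theta+h$ lie in $[c-2\pi,c)$, with $\theta\in[s,t)$, and put $r=t-\theta$. We must show that (5) is at most $h$. This is clear for $h\ge0$. Otherwise put $\tau=-h$. Since $c\ge t$, we have $0<\tau\le2\pi-r$, and we need

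$$\tau-\sin\tau\le K(\theta)(1-\cos\tau).$$

We use $1-\cos\tau\ge2\tau^2/\pi^2$ on $[0,\pi]$. If $\tau\le\pi$, the left side is at most $\pi\tau^2/6$, while the right side is at least $\pi\tau^2/2$ because $K\ge\pi^3/4$. If $\tau>\pi$, then $r<\pi$. The left side is at most $2\pi$, and the right side is at least $K(\theta)(1-\cos r)\ge2\pi^3$.

(b) On a compact subinterval of $[s,t)$ the function $K$ is bounded. There (1) and (5), used in both directions, give $|g(\theta)-g(\varphi)|\le M|\theta-\varphi|^2$. Divide $[\theta,\varphi]$ into $N$ equal parts and let $N\to\infty$.

(c) Suppose that $u$ is a continuous potential. Let $\tau$ be the supremum of those $\theta\in[0,2\pi]$ at which $g$ is defined and equals $g(0)$. Let $[s,t)$ be the interval containing $\tau$. Then $g=g(0)$ on $[s,t)$, wherever it is defined. This follows from (b) if $\tau>s$, and from continuity at $s$ and (b) if $\tau=s$. Hence $\tau=2\pi$ and $g(2\pi)=g(0)$. But $g(2\pi)=g(0)-2\pi$.

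(d) The average $w=\int w_c\,d\mu(c)$ satisfies the inequalities in (a). It is continuous on $\mathbb S$, since

$$w(e(\theta))=\theta-2\pi\mu([0,\theta])\qquad(0\le\theta\le2\pi).$$

Let $f$ be the supremum of the affine functions lying below $w$ on $\mathbb S$. For $p\in\mathbb S$ and $\varepsilon>0$, these include $w(p)-\varepsilon-M(1-\langle p,\cdot\rangle)$ for all large $M$. Thus $f=w$ on $\mathbb S$, $\operatorname{dom}(f)=\mathbb D$ and $T_{\mathcal I}\subseteq\partial f$. Lemma 8 gives the continuity. □

Write $T_0$ for the operator associated with $\mathcal I=\{[0,\pi),[\pi,2\pi)\}$. At every point of $\mathbb S$, one of its potentials $w_\pi$, $w_{2\pi}$ is continuous. Hence $T_0$ is $\sigma$-cyclically monotone, yet it has no continuous potential. Adding cuts postpones the appearance of a positive cycle as long as we wish.

**THEOREM 10.** *For every $\alpha<\omega_1$ there is a single-valued operator on $\mathbb R^2$, with closed graph and domain $\mathbb S$, which is $\sigma_\alpha$-cyclically monotone and has no continuous potential.*

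**PROOF:** Let $\gamma>\alpha$ be a countable infinite power of $\omega$, so that $\xi+\gamma=\gamma$ for all $\xi<\gamma$. Choose a continuous strictly increasing family $(s_\xi)_{\xi\le\gamma}$ with $s_0=0$ and $s_\gamma=2\pi$. The intervals $[s_\xi,s_{\xi+1})$, $\xi<\gamma$, form a partition $\mathcal I$ of $[0,2\pi)$. By Lemma 9(c), $T_{\mathcal I}$ has no continuous potential.

Its graph is closed. Indeed, a set of angles in $[0,2\pi)$ on which $K$ is bounded meets only finitely many intervals, and stays away from their right endpoints.

Fix $a=e(\theta)$ with $0\le\theta<2\pi$. Let $\xi$ be least with $s_\xi>\theta$, and put $c_\eta=s_{\xi+\eta}$ for $\eta\le\gamma$. Each $w_{c_\eta}-\theta$ is a potential vanishing at $a$. We have

$$R_\eta(a,\cdot)\le w_{c_\eta}-\theta\qquad(\eta\le\gamma).$$

For $\eta=0$ this follows from (2). It passes to successors and limits by (6), since $P$ preserves majorisation by a potential. In particular $R_\alpha(a,a)\le0$. □

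One might still hope for a different condition, in the spirit of (3), which characterises continuous potentials. We show that none exists.

Let $\mathcal Z=(\mathbb R^2\times\mathbb R^2)^{\mathbb N}$, and regard the range of each $z\in\mathcal Z$ as an operator. Let $\mathcal C$ be the set of those $z$ which have a continuous potential. Let $\mathcal C_0\subseteq\mathcal C$ be the set of those contained in $\partial f$ for some lsc convex $f$ which is continuous on $\operatorname{dom}(f)$. We use the fact that the trees on $\mathbb N=\{0,1,\dots\}$ having an infinite branch form a complete analytic set, which in particular is not coanalytic [7, Theorem 27.1].

**THEOREM 11.** *The set $\mathcal C$ is complete analytic, and no coanalytic set $\mathcal E$ satisfies $\mathcal C_0\subseteq\mathcal E\subseteq\mathcal C$.*

**PROOF:** A sequence $(x_n,x_n^*)$ lies in $\mathcal C$ exactly when there is $(t_n)\in\mathbb R^{\mathbb N}$ such that $t_m\ge t_n+\langle x_n^*,x_m-x_n\rangle$ for all $m,n$, and

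$$\forall n\ \forall k\ \exists j\ \forall m\qquad\|x_m-x_n\|<2^{-j}\ \Longrightarrow\ |t_m-t_n|<2^{-k}.$$

So $\mathcal C$ is analytic. It suffices to construct a continuous map $A\mapsto z(A)$, on the space of nonempty trees, such that $z(A)\in\mathcal C_0$ if $A$ has an infinite branch and $z(A)\notin\mathcal C$ otherwise.

Define intervals indexed by the finite sequences $\kappa$ of integers. Put $J_\emptyset=[\pi,2\pi)$. If $J_\kappa=[s,t)$, put

$$J_{\kappa^\frown n}=\big[\,t-2^{-n}(t-s),\ t-2^{-n-1}(t-s)\,\big),\qquad n\in\mathbb N.$$

These intervals partition $J_\kappa$, their closures lie in $J_\kappa$, and their endpoints lie in $2\pi\mathbb Q$. Each $\beta\in\mathbb N^{\mathbb N}$ thus determines a unique point $\theta_\beta\in\bigcap_kJ_{\beta|k}$. The map $\beta\mapsto\theta_\beta$ is a continuous bijection onto $[\pi,2\pi)$.

Given $A$, let $A'$ be the tree of those $\kappa$ for which $(\lfloor\kappa_i/2\rfloor)_i\in A$. Let $\mathcal I_A$ consist of $[0,\pi)$ and the intervals $J_\kappa$, where $\kappa$ is minimal among the sequences outside $A'$. These intervals are disjoint. The points of $[0,2\pi)$ they leave uncovered are exactly the $\theta_\beta$ with $\beta$ an infinite branch of $A'$.

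If $A$ has no infinite branch, neither has $A'$. By Lemma 9(c), $T^{\mathbb Q}_{\mathcal I_A}$ then has no continuous potential. If $A$ has a branch $\beta$, then $(2\beta_i+\varepsilon_i)_i$ is a branch of $A'$ for every $\varepsilon\in\{0,1\}^{\mathbb N}$. The image of the coin-tossing measure is then an atomless probability carried by uncovered points, and Lemma 9(d) applies.

It remains to enumerate $T^{\mathbb Q}_{\mathcal I_A}$ continuously. List once and for all the pairs $(I_n,\theta_n)$, where $I_n$ is $[0,\pi)$ or some $J_\kappa$ with $\kappa\ne\emptyset$, and $\theta_n\in I_n\cap2\pi\mathbb Q$. If $I_n\in\mathcal I_A$, let $z(A)_n$ be the element of $T_{\mathcal I_A}$ over $e(\theta_n)$. Otherwise let it be the element over $e(0)$, which does not depend on $A$. Each coordinate depends on the membership in $A$ of at most two sequences. Hence the map is continuous, and the range of $z(A)$ is $T^{\mathbb Q}_{\mathcal I_A}$. □

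All the operators in this proof are $\sigma$-cyclically monotone, since $\pi$ and $2\pi$ are always cuts.

For $\mathcal B\subseteq\mathcal Z$, say that an operator on $\mathbb R^2$ *passes the test* $\mathcal B$ if every sequence in its graph belongs to $\mathcal B$. Cyclic and $\sigma$-cyclic monotonicity are tests with $\mathcal B$ Borel. By Theorem 5, the analytic test $\mathcal B=\mathcal C$ characterises the existence of a continuous potential.

**COROLLARY 12.** *No Borel test characterises, even among countable operators $T$ on $\mathbb R^2$, the existence of an lsc convex function $f$ with $T\subseteq\partial f$ which is continuous on $\operatorname{dom}(T)$. The same is true with $\operatorname{dom}(\partial f)$ or $\operatorname{dom}(f)$ in place of $\operatorname{dom}(T)$.*

**PROOF:** For such a test $\mathcal B$, the set $\{z:z\circ\nu\in\mathcal B\text{ for all }\nu\in\mathbb N^{\mathbb N}\}$ would be coanalytic and would lie between $\mathcal C_0$ and $\mathcal C$. □

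In infinite dimensions, the interior assumption in Theorem 6(b) cannot be omitted. We adapt Poulsen's construction of a convex set with dense extreme points [9].

**PROPOSITION 13.** *On a separable Hilbert space there is a $\sigma$-cyclically monotone operator which has no continuous potential and whose domain has a compact convex closure.*

**PROOF:** Work in $\mathbb R^2\oplus\ell^2$. Let $(b_n)_{n\ge1}$ be the usual basis of $\ell^2$, and write $y'$ for the $\mathbb R^2$-component of $y$. Put $C_0=\mathbb D$ and

$$y_n=z_n+2^{-n}b_n,\qquad C_n=\operatorname{conv}(C_{n-1}\cup\{y_n\}),$$

where $z_n\in C_{n-1}$ and $\|z_n'\|<1$. By a diagonal enumeration we arrange that every point of $\bigcup C_m$ is a cluster point of $(z_n)$. Then $D=\mathbb S\cup\{y_n:n\ge1\}$ is dense in the closure of $\bigcup C_m$. This closure is convex, and it is compact because $C_n$ lies within $2^{-n}$ of $C_{n-1}$.

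The convex set

$$\{y:\|y'-y_n'\|\le-2^{n+1}\langle b_n,y-y_n\rangle\}$$

contains $C_{n-1}$ and $y_n$, and is invariant under translations along $b_m$ for $m>n$. It therefore contains $D$.

Let $f_1,f_2$ be lsc convex extensions of $w_\pi,w_{2\pi}$ whose subdifferentials contain $T_0$. Choose $L_n$ such that each has a subgradient at $y_n'$ of norm at most $L_n$. For $y\in D$,

$$f_i(y')-f_i(y_n')\ge-L_n\|y'-y_n'\|\ge2^{n+1}L_n\langle b_n,y-y_n\rangle.$$

Extend $T_0$ by $T(y_n)=2^{n+1}L_nb_n$. Both functions $y\mapsto f_i(y')$ are potentials of $T$. By Lemma 8, at each point of $D$ one of them is continuous, so $T$ is $\sigma$-cyclically monotone. It has no continuous potential, since it contains $T_0$. □

Every cyclically monotone operator has a maximal cyclically monotone extension, and the maximal ones are the subdifferentials [11]. Both statements lose their natural analogues.

**PROPOSITION 14.** *Some maximal $\sigma$-cyclically monotone operator on $\mathbb R^2$ has no continuous potential.*

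**PROOF:** Put $T(p)=\{T_0(p)+kp:k\ge0\}$ for $p\in\mathbb S$. Both $w_\pi$ and $w_{2\pi}$ remain potentials. Letting $k\to\infty$ in the monotonicity inequality shows that every monotone extension of $T$ has its domain in $\mathbb D$.

Let $\mathcal S$ be the family of operators $S\supseteq T$ such that

$$R^S(a,b)\le w(b)-w(a)\qquad\text{for all }a,b\in\mathbb S,\ w\in\{w_\pi,w_{2\pi}\}.$$

These conditions involve only finite chains, so $\mathcal S$ has a maximal element $S$ by Zorn's lemma.

For each of the two functions $w$, the lsc convex function $\sup_{a\in\mathbb S}(w(a)+R^S(a,\cdot))$ equals $w$ on $\mathbb S$, and its subdifferential contains $S$. By Lemmas 8 and 4, $S$ is $\sigma$-cyclically monotone. It has no continuous potential, since it contains $T_0$.

Let $S'\supseteq S$ be $\sigma$-cyclically monotone. Fix $c\in\{0,\pi\}$, and put $p=e(c)$ and $u=R^{S'}(p,\cdot)$. By Lemma 9(b), $u(e(\theta))-\theta$ equals $-c$ on $[c,c+\pi)$, and equals some constant $k$ on $[c-\pi,c)$. Lower semicontinuity at $p$ gives $k+c\ge0$.

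Given $\varepsilon>0$, choose a chain from $p$ to $e(c-\pi)$ with sum greater than $k+c-\pi-\varepsilon$. Continue it with $T_0$, along angles increasing to $c$. Since (5) is $h+O(h^2)$ uniformly on compact subintervals of $[c-\pi,c)$, the steps can be taken so small that the continuation has partial sums with upper limit at least $\pi-\varepsilon$. By (3), $k+c\le2\varepsilon$.

Hence $k=-c$, that is, $u=w_{c+\pi}-c$ on $\mathbb S$. Thus both $w_\pi$ and $w_{2\pi}$ extend to potentials of $S'$. It follows that $S'\in\mathcal S$, and so $S'=S$. □

**PROPOSITION 15.** *Some $\sigma$-cyclically monotone operator on $\mathbb R^2$ has no maximal $\sigma$-cyclically monotone extension.*

**PROOF:** Let $v_n=(1/n,1/n^2)$ for $n\ge1$, let $D=\{0\}\cup\{v_n:n\ge1\}$, and put $C=\operatorname{conv}D$. Choose vectors $v_n^*$ as follows.

- For odd $n$, $\langle v_n^*,v-v_n\rangle\le-2$ for all $v\in D\setminus\{v_n\}$.
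- For even $n$, $\langle v_n^*,v_{n+1}-v_n\rangle=1$, and $\langle v_n^*,v-v_n\rangle\le-2$ for all $v\in D\setminus\{v_n,v_{n+1}\}$.

This is achieved by adding a large outer normal which exposes the vertex $v_n$, respectively the edge $[v_n,v_{n+1}]$. Put $T(0)=\{0\}$ and $T(v_n)=v_n^*+N_C(v_n)$, where $N_C$ is the normal cone.

The function $u$ equal to $1$ at the odd vertices and to $0$ elsewhere is a potential. Each step leaving an odd vertex has deficit at least $1$. If an infinite cycle has infinitely many such steps, its partial sums tend to $-\infty$ by (2). Otherwise its points are eventually constant or eventually avoid the odd vertices, and (2) again gives (3). So $T$ is $\sigma$-cyclically monotone.

On the other hand, every potential $u$ of $T$ satisfies

$$u(v_{2k+1})\ge u(v_{2k})+1\ge u(0)+1,$$

and so is discontinuous at $0$.

Suppose that $S\supseteq T$ is maximal $\sigma$-cyclically monotone. The normal cones force $\operatorname{dom}(S)\subseteq C$. Let $f=R^S(0,\cdot)$ on $C$ and $f=+\infty$ elsewhere. Then $S\subseteq\partial f$, and $f$ is finite on $C$. Near each nonzero point $C$ coincides with a polygon, so $f|_C$ is continuous there [10, Theorem 10.2].

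Take $(x,x^*)\in\partial f$ with $x\ne0$. We check (3) for $S\cup\{(x,x^*)\}$. For cycles at nonzero points it follows from the continuity just noted. In a cycle at $0$, all pairs from some index $m$ onwards belong to $S$. The first $m$ terms have sum at most $f(x_m)=R^S(0,x_m)$. They can therefore be replaced by a chain in $S$ with an arbitrarily small loss, and (3) follows from the corresponding property of $S$.

By maximality, $(x,x^*)\in S$. Hence $\operatorname{dom}(S)$ contains $\operatorname{int}C$, and Theorem 6 provides a continuous potential of $S$. Its restriction to $D$ is a continuous potential of $T$, a contradiction. □

**FINAL CONCLUSION.** On the domains of Theorem 6, $\sigma$-cyclic monotonicity is exactly the condition for a continuous potential. On general domains it has to be replaced by the whole hierarchy of Definition 3. Two questions remain open. The first is to find a characterisation like Theorem 5 when continuity is required on all of $\operatorname{dom}(f)$; by Corollary 12 it cannot be a Borel test. The second is to determine the closed convex sets with empty interior for which the conclusion of Theorem 6(b) survives.
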